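# THE LIMIT OF THE MINIMAX REGRET FOR THE SET COMPOUND ESTIMATION OF LOCATION PARAMETERS OVER A GROWING RANGE

Claude

*Autonomous unpublished manuscript*

## Summary

We study set compound squared-error estimation of $n$ location parameters in $[-L_n,L_n]$, for an arbitrary error density $k$ with finite variance $\sigma^2$. The minimax modified regret converges to $0$ if $L_n\ll\sqrt n$, to a constant $r(k)$ if $\sqrt n\ll L_n\ll n$, and to $\sigma^2$ if $L_n\gg n$. The constant $r(k)$ is the value of an extremal problem for stationary random measures. It is positive exactly when the characteristic function of $k$ has a simple real zero, and for uniform errors it is the whole variance. For the retracted distributions of Y. Nogami (1982, *Ann. Inst. Statist. Math.*, **34**), the regret can be made to vanish if and only if $L_n=o(\sqrt n)$.

## 0. Introduction

In a set compound problem, $n$ copies of one decision problem are solved together. The aim is to do as well as the best single rule that could be chosen if the empiric distribution of the parameters were known (Robbins [15]). We determine how large the parameter set may be for this to be possible, and how much is lost when it is larger.

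Let $k$ be a probability density on $\mathbb R$ with mean $0$, variance $\sigma^2<\infty$ and characteristic function $\varphi$. Let $f$ be measurable with $1/m\le f\le1$. The component problem is the squared-error estimation of $\theta$ from $X$ with density

$$q(\theta)f(x)k(x-\theta),\tag{1}$$

where $q(\theta)\in[1,m]$ is the normalizing constant. The case $f\equiv1$ is the general location family. When $k$ is uniform, (1) is, after a shift, Nogami's family of retracted distributions on $[\theta,\theta+1)$. The hypotheses of Theorem 2.1 of [11] keep $f$ away from $0$.

Let $X_1,\dots,X_n$ be independent with parameters $\theta_1,\dots,\theta_n$, whose empiric distribution is $G_n$. With $R(G)$ the component Bayes risk, the modified regret of a procedure $\mathbf t$ and its minimax value are

$$D(\boldsymbol\theta,\mathbf t)=n^{-1}\sum_{j=1}^nE(t_j(\mathbf X)-\theta_j)^2-R(G_n),\tag{2}$$

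$$D_n(L)=\inf_{\mathbf t}\ \sup\{D(\boldsymbol\theta,\mathbf t):\boldsymbol\theta\in[-L,L]^n\}.\tag{3}$$

Put $h(x)=xk(x)$ and, for a measure $Q$,

$$p_Q=k*Q,\qquad N_Q=h*Q,\qquad s_Q=N_Q/p_Q.\tag{4}$$

If $G$ is a prior and $dQ=q\,dG$, then $X$ has density $fp_Q$ and the Bayes rule is $x-s_Q(x)$.

Fox [6], [7] treated the uniform case without rates. Nogami [11] obtained the rate $O((n^{-1}\log n)^{1/4})$ for retracted distributions on a fixed bounded parameter set. She also showed, with $\theta_j$ near $2j$, that the regret need not vanish on the whole line. This left open every range between a bounded one and one of order $n$.

The later results known to us that allow a growing range concern particular families, chiefly the normal. There Jiang and Zhang [9], following Zhang [19], allow $L_n$ to be as large as $n$ divided by a power of $\log n$. Sharp rates for bounded parameters are in [13] and [4]. One might therefore expect the general answer to be $L_n=o(n)$, which suffices for estimating the marginal density.

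For general errors, the expression of the Bayes rule through the multiplier $\varphi'/\varphi$ is known (Raphan and Simoncelli [14]; see also Torres [17]). Zeros of $\varphi$ are known to affect density deconvolution, where multiple zeros are the more troublesome ones (Hall and Meister [8], Belomestny and Goldenshluger [1]).

Our main result is that, for $f\equiv1$ and every $k$,

$$\lim_{n\to\infty}D_n(L_n)=\begin{cases}0&\text{if }L_n/\sqrt n\to0,\\ r(k)&\text{if }L_n/\sqrt n\to\infty\text{ and }L_n/n\to0,\\ \sigma^2&\text{if }L_n/n\to\infty.\end{cases}\tag{5}$$

Here

$$r(k)=\sup_\Gamma\mathcal E(\Gamma),\qquad \mathcal E(\Gamma)=\inf_A E\{(A-s_\Gamma(0))^2p_\Gamma(0)\}.\tag{6}$$

The supremum is over stationary random measures $\Gamma$ on $\mathbb R$ with $E\Gamma[0,1]=1$. The infimum is over random variables $A$ determined by the function $p_\Gamma$. Thus $r(k)$ measures how much of the Bayes rule can stay hidden when the marginal density of an improper prior is known exactly.

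Call a real zero $\omega$ of $\varphi$ *simple* if $\varphi'(\omega)\ne0$. For every family (1) we prove

$$D_n(L_n)\to0\iff L_n=o(\kappa_n),\qquad \kappa_n=\begin{cases}\sqrt n&\text{if }\varphi\text{ has a simple zero},\\ n&\text{otherwise.}\end{cases}\tag{7}$$

So the critical range is $\sqrt n$ for the retracted distributions. It is $n$ for normal, Laplace and triangular errors. No smoothness is assumed, and $\varphi$ may vanish on intervals, so the prior need not be identifiable. We do not obtain rates, nor the value of the limit when $L_n$ is exactly of order $\sqrt n$ or $n$.

In Section 1 (Theorem 1.1) we construct one procedure whose regret vanishes whenever $L_n=o(\kappa_n)$. Section 2 gives lower bounds and proves (7) in Theorem 2.1. Section 3 proves (5) in Theorem 3.1. Both theorems hold in the empirical Bayes problem as well. In Section 4 we evaluate $r(k)$ when the zeros form a lattice, sharpen the counterexample of [11], and show that the errors must have a density.

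*Notational conventions*

$Z$ has density $k$. We write $\hat u(\omega)=\int e^{i\omega x}u(x)dx$, so that $\hat h=-i\varphi'$ is of class $C^1$. The retraction of $y$ to $[-M,M]$ is $[y]_M$, and $s_Q^M=[s_Q]_M$. We take $0/0=0$, and $y/0=\pm\infty$ according to the sign of $y\neq0$. Constants $C$ may depend on $k$, $m$ and their subscripts. Since $X-\theta$ has density at most $mk$, Jensen's inequality gives, for $dQ=q\,dG$,

$$\int(s_Q-s_Q^M)^2fp_Q\le\tau(M):=mE\{(|Z|-M)^+\}^2,\tag{8}$$

and $\tau(M)\to0$ as $M\to\infty$.

## 1. A procedure with vanishing modified regret

The main step of this section is Lemma 1.3, which allows $N_Q$ to be estimated with a bounded kernel whatever the zeros of $\varphi$ may be. We begin with a variant of the inequality of Singh [16] and a special case of the Beurling–Pollard theorem [12].

**LEMMA 1.1.** *Let $p,p'\ge0$, $s=[N/p]_M$, $s'=[N'/p']_M$ and $|a|\le M$. Then*

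$$p|s-s'|\le|N-N'|+M|p-p'|,\tag{9}$$

$$|(a-s)^2p-(a-s')^2p'|\le4M|N-N'|+8M^2|p-p'|.\tag{10}$$

PROOF. If $s'>s$, then $s<M$ and $s'>-M$, so $N\le sp$ and $N'\ge s'p'$. Hence $(s'-s)p\le s'(p-p')+N'-N$. The case $s'<s$ follows by changing the signs of $N$ and $N'$. Finally, the left side of (10) is at most $4Mp|s-s'|+4M^2|p-p'|$. ∎

**LEMMA 1.2.** *Let $u\in L^1$, and suppose that $\hat u$ is $C^1$ and vanishes on a closed set $F$. Then $u$ is an $L^1$-limit of functions $g$ with $\hat g\in C_c^1(\mathbb R\setminus F)$.*

PROOF. By the Schwarz inequality and Plancherel's theorem, every $\gamma\in C_c^1$ is the transform of a bounded function with $L^1$-norm at most $\|\gamma\|_2+\|\gamma'\|_2$. After convolution with an approximate identity whose transform is in $C_c^\infty$, we may assume that $\hat u$ has compact support.

Take a smooth $\chi_\delta$ with values in $[0,1]$, equal to $1$ within distance $\delta$ of $F$ and to $0$ beyond distance $3\delta$, with $|\chi_\delta'|\le C/\delta$. Since $|\hat u|\le\|\hat u'\|_\infty\operatorname{dist}(\cdot,F)$, the functions $\chi_\delta\hat u$ and $(\chi_\delta\hat u)'$ are uniformly bounded. They tend to $0$ off $F$ as $\delta\to0$, and they vanish at all non-isolated points of $F$. Hence they tend to $0$ in $L^2$. Take $\hat g=(1-\chi_\delta)\hat u$. ∎

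**LEMMA 1.3.** (a) *If $u\in L^1$, and $\hat u$ is $C^1$ and vanishes at all zeros of $\varphi$, then $u$ is an $L^1$-limit of functions $k*\psi$ with $\psi$ bounded and integrable.*

(b) *For each $\varepsilon>0$ there is a bounded real $\psi$ with $\|h-k*\psi\|_1\le\varepsilon$. If $\varphi$ has no simple zero, $\psi$ can also be taken integrable.*

PROOF. For (a), apply Lemma 1.2 with $F=\{\varphi=0\}$ and put $\hat\psi=\hat g/\varphi\in C_c^1$. In (b) it suffices to find a complex $\psi$ and take its real part. The last assertion is then (a) with $u=h$.

In general, Lemma 1.2 with $F=\{\varphi=\varphi'=0\}$ gives $g$ with $\|h-g\|_1\le\varepsilon/2$. The zeros of $\varphi$ in the compact support of $\hat g$ are simple, hence finite in number. Call them $\omega_1,\dots,\omega_J$. Put $e_j(x)=e^{-i\omega_jx}1\{x>0\}$ and

$$u_j(x)=k*e_j(x)=e^{-i\omega_jx}\int_{-\infty}^xe^{i\omega_jy}k(y)dy.$$

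Because $\varphi(\omega_j)=0$, we have $|u_j(x)|\le P(|Z|\ge|x|)$. Thus $\int(1+|x|)|u_j|<\infty$ and $\hat u_j\in C^1$.

From $u_j'+i\omega_ju_j=k$ we get $\hat u_j(\omega)=i\varphi(\omega)/(\omega-\omega_j)$. This equals $i\varphi'(\omega_j)\ne0$ at $\omega_j$ and vanishes at every other zero of $\varphi$. So (a) applies to $g-\sum c_ju_j$ for suitable constants $c_j$. If $k*\psi_0$ approximates this function within $\varepsilon/2$, take $\psi=\psi_0+\sum c_je_j$. ∎

The one-sided functions $e_j$ play the part of the one-sided sums used for inversion in [11] and [1].

Fix $M\ge1$ and $\varepsilon>0$. Take $\psi$ from Lemma 1.3 (b), and a bounded density $\rho$ with $\|k-k*\rho\|_1\le\varepsilon$. Define

$$N^*(x)=\frac1n\sum_i\frac{\psi(x-X_i)}{f(X_i)},\quad p^*(x)=\frac1n\sum_i\frac{\rho(x-X_i)}{f(X_i)},\quad t_j=X_j-\left[\frac{N^*(X_j)}{p^*(X_j)}\right]_M.\tag{11}$$

For the rest of this section $dQ=q\,dG_n$. For any procedure, let $\Delta(\boldsymbol\theta,\mathbf t)=n^{-1}\sum_jE(X_j-t_j-s_Q(X_j))^2$. Since $R(G_n)\le m\sigma^2$, the Schwarz inequality gives

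$$|D|\le\Delta+2\sigma(m\Delta)^{1/2}.\tag{12}$$

**LEMMA 1.4.** *If $1\le L\le\kappa_n$ and $\boldsymbol\theta\in[-L,L]^n$, the procedure (11) satisfies*

$$\Delta\le2\tau(M)+CM^2(\varepsilon+L^{-2})+C_\varepsilon M^2(L/\kappa_n)^{1/2}.\tag{13}$$

PROOF. We have $EN^*=\psi*k*Q$ and $\operatorname{Var}N^*\le(m/n)\,\psi^2*k*Q$, and likewise for $p^*$ with $\rho$. Let $S=[-2L,2L]$ and $V=\sup_y\int_{S+y}(\psi^2+\rho^2)$. Since $Q(\mathbb R)\le m$, each of $\int_SE|N^*-N_Q|$ and $\int_SE|p^*-p_Q|$ is at most $m\varepsilon+2m(LV/n)^{1/2}$. Always $V\le C_\varepsilon L$, and $V\le C_\varepsilon$ if there is no simple zero. In both cases $(LV/n)^{1/2}\le C_\varepsilon(L/\kappa_n)^{1/2}$.

Let $a_j(x)$ be the value of $[N^*(x)/p^*(x)]_M$ after $X_j$ is replaced by $x$. Then $a_j(\cdot)$ is independent of $X_j$, and $t_j=X_j-a_j(X_j)$. The replacement changes $N^*(x)$ and $p^*(x)$ by at most $C_\varepsilon/n$. By (9), for every $j$ and $x$,

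$$p_QE(a_j-s_Q^M)^2\le2M\{E|N^*-N_Q|+ME|p^*-p_Q|+MC_\varepsilon/n\}.$$

The densities of the $X_j$ average to $fp_Q\le p_Q$, and $P(X_j\notin S)\le m\sigma^2/L^2$. Hence $n^{-1}\sum E(a_j-s_Q^M)^2(X_j)$ is at most the integral of the right side over $S$, plus $4M^2m\sigma^2/L^2$. Together with (8), this gives (13). ∎

**THEOREM 1.1.** *There is a procedure $\mathbf t^*$, depending only on $k$, $f$ and $n$, such that for every sequence $L_n=o(\kappa_n)$,*

$$\sup\{|D(\boldsymbol\theta,\mathbf t^*)|:\boldsymbol\theta\in[-L_n,L_n]^n\}\to0.$$

PROOF. By Lemma 1.4 we can choose $M_i\uparrow\infty$, then $\varepsilon_i$, then $\eta_i\downarrow0$ and $n_i\uparrow\infty$, so that the corresponding procedure $\mathbf t^i$ has $\Delta\le2^{-i}$ whenever $n\ge n_i$ and $\max|\theta_j|\le\eta_i\kappa_n$.

Finite variance implies $nP(|Z|>\eta\sqrt n)\to0$ for each $\eta>0$. So we can let $i_n\to\infty$ slowly enough that $n\ge n_{i_n}$ for large $n$ and, uniformly in $\boldsymbol\theta$,

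$$M_{i_n}^2P(A_n^c)\to0,\qquad A_n=\{\max|X_j-\theta_j|\le\eta_{i_n}\kappa_n/4\}.$$

Let $I$ be the largest $i\le i_n$ with $\max|X_j|\le\eta_i\kappa_n/2$, or $1$ if there is none. Put $\mathbf t^*=\mathbf t^I$.

Fix $i_0$. For large $n$ we have $L_n\le\eta_{i_0}\kappa_n/4$ and $i_n\ge i_0$. Then on $A_n$ both $I\ge i_0$ and $\max|\theta_j|\le\eta_I\kappa_n$. Summing over the possible values of $I$ shows that $A_n$ contributes at most $\sum_{i\ge i_0}2^{-i}$ to $\Delta$. By (8), its complement contributes at most $8M_{i_n}^2P(A_n^c)+2\tau(M_{i_n})\to0$. Since $i_0$ is arbitrary, (12) completes the proof. ∎

## 2. Lower bounds and the critical range

We prove the lower bounds in the empirical Bayes problem, which by Lemma 2.1 is enough. Lemma 2.2 turns an improper prior into a proper one at a Hellinger cost of order $1/L$. This is the source of the scale $\sqrt n$.

Let $\mathbf Y$ be a sample of size $n-1$ from $fp_Q$, where $dQ=q\,dG$. The minimax empirical Bayes regret is

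$$D_n^{EB}(L)=\inf_a\sup_G E\int(a(x;\mathbf Y)-s_Q(x))^2f(x)p_Q(x)\,dx,\tag{14}$$

the supremum being over priors on $[-L,L]$. Retracting both $a$ and $s_Q$ to $[-M,M]$ can only decrease the integral. Both $D_n$ and $D_n^{EB}$ are nondecreasing in $L$.

**LEMMA 2.1.** $D_n^{EB}(L)\le D_n(L)$.

PROOF. Let the $\theta_j$ be i.i.d. with law $G$. By concavity, $ER(G_n)\le R(G)$. Hence $ED(\boldsymbol\theta,\mathbf t)\ge n^{-1}\sum E(X_j-t_j-s_Q(X_j))^2$. Regard $X_j-t_j$ as a function of $X_j$ and the other observations. Average these $n$ functions to obtain $a$, and apply Jensen's inequality. ∎

For densities, write $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. We use the standard bounds ([18], Section 2.4)

$$\mathrm{TV}(P^n,P'^n)\le\sqrt n\,H,\qquad\int P^n\wedge P'^n\ge\tfrac12(1-H^2/2)^{2n}.\tag{15}$$

For nonnegative integrable $g$ and $g'$, the triangle inequality gives

$$H\big(g/\|g\|_1,\ g'/\|g'\|_1\big)\le2\|\sqrt g-\sqrt{g'}\|_2\,\|g\|_1^{-1/2}.\tag{16}$$

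If $g'=0$, this holds with any density in place of $g'/\|g'\|_1$.

Let $v(x)=\cos(\pi x/2L)1\{|x|\le L\}$ and $w=v^2$, so that $\int w=L$. The density $w/L$ is the one used by Bickel [3] for a bounded normal mean.

**LEMMA 2.2.** *Let $\Gamma$ be a possibly random measure whose mean is at most twice Lebesgue measure. Then*

$$E\big\|\sqrt{p_{w\Gamma}}-\sqrt{wp_\Gamma}\big\|_2^2\le\pi^2\sigma^2/(2L),\tag{17}$$

$$E\|p_{w\Gamma}-wp_\Gamma\|_1\le4\sigma,\qquad E\|N_{w\Gamma}-wN_\Gamma\|_1\le4\sigma^2.\tag{18}$$

*For every possibly random function $a$ with $|a|\le M$,*

$$E\int\big|(a-s^M_{w\Gamma})^2p_{w\Gamma}-(a-s_\Gamma^M)^2wp_\Gamma\big|\le C_M.\tag{19}$$

PROOF. By the triangle inequality in $L^2(k(x-\theta)\Gamma(d\theta))$, the squared difference in (17) at $x$ is at most $\int(v(\theta)-v(x))^2k(x-\theta)\Gamma(d\theta)$. Its expected integral is at most

$$2\int k(y)\|v(\cdot+y)-v\|_2^2\,dy\le2\sigma^2\|v'\|_2^2=\pi^2\sigma^2/(2L).$$

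Similarly, (18) follows from $\|w(\cdot+y)-w\|_1\le2|y|$. Then (10) gives (19). ∎

**LEMMA 2.3.** *If $\varphi$ has a simple zero, then $\liminf D_n^{EB}(c\sqrt n)>0$ for every $c>0$.*

PROOF. Let $\omega_0$ be such a zero, $M=|\varphi'(\omega_0)|$ and $L=c\sqrt n$. For $\Gamma_\pm(d\theta)=(1\pm\cos\omega_0\theta)d\theta$ we have

$$p_{\Gamma_\pm}=1,\qquad s_{\Gamma_\pm}(x)=\pm M\cos(\omega_0x+\alpha)$$

for some $\alpha$. Let $W_\pm=\int(w/q)d\Gamma_\pm\le2L$, and take the priors $G_\pm=w\Gamma_\pm/(qW_\pm)$.

Their marginal densities are $fp_{w\Gamma_\pm}/W_\pm$. By (16) with $g=fw$ and by (17), both are within Hellinger distance $C/L$ of $fw/\|fw\|_1$. By (15), the minimum of the two densities of $\mathbf Y$ has integral bounded away from $0$.

On the other hand, by (19), for any function $a$ the two integrals in (14) have sum at least

$$(2L)^{-1}\left\{2M^2\int\cos^2(\omega_0x+\alpha)fw\,dx-C_M\right\}\ge M^2/(2m)-o(1).$$

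Integrating this against that minimum proves the lemma. ∎

The next lemma develops the idea of isolated parameters in Theorem 3.1 of [11].

**LEMMA 2.4.** (a) $\liminf D_n^{EB}(cn)>0$ *for every $c>0$.*

(b) *If $f\equiv1$ and $L_n/n\to\infty$, then $\liminf D_n^{EB}(L_n)\ge\sigma^2$.*

PROOF. Let $U_1,U_2,\dots$ be i.i.d. with a law $F$ on $[0,A]$, and let $R_F$ be the infimum of the Bayes risks of the translates of $F$. Take $b\ge2A$, an integer $K\le L/b$, and $\gamma\le1/K$. Let the random prior $G$ put mass $\gamma$ at each point $(i-1)b+U_i$, $1\le i\le K$, and the remaining mass at $-L$.

The rule that selects the nearest atom errs by at most $2|X-\theta|$. It errs only if $|X-\theta|\ge b/4$, and when $\theta=-L$ only if $|X-\theta|\ge L/2$. Thus

$$R(G)\le K\gamma\,\zeta(b/4)+\zeta(L/2),\qquad \zeta(y)=4mE(Z^2;|Z|\ge y).$$

Suppose the statistician is told the index of the atom behind each observation. With probability $K\gamma(1-\gamma)^{n-1}$, the current index is one of $1,\dots,K$ and has not occurred before. The conditional risk is then at least $R_F$. Therefore

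$$D_n^{EB}(L)\ge K\gamma\{(1-\gamma)^{n-1}R_F-\zeta(b/4)\}-\zeta(L/2).\tag{20}$$

For (a), let $F$ be uniform on $\{0,A\}$, where $A>0$ is so small that $\int k\wedge k(\cdot-A)\ge1/2$. Then $R_F\ge A^2/(8m)$. In (20) take $\gamma=1/n$ and $K=\lfloor cn/b\rfloor$, with $b$ large and fixed.

For (b), take $K=\lfloor L_n/b\rfloor$ and $\gamma=1/K$. Letting $n$ and then $b$ tend to infinity gives the lower bound $R_F=\sigma^2-\int s_F^2p_F$. Let $F$ be a translate of the density $w/L_0$, where $w$ is formed with $L_0$ in place of $L$. By (8), and by (18) for Lebesgue measure,

$$\int s_F^2p_F\le2\tau(M)+2M\|N_F\|_1\le2\tau(M)+8M\sigma^2/L_0.$$

This can be made arbitrarily small. ∎

Theorem 1.1 and Lemmas 2.1, 2.3 and 2.4 (a) now give the following.

**THEOREM 2.1.** *For every family (1), $D_n(L_n)\to0$ if and only if $L_n=o(\kappa_n)$. The same holds for $D_n^{EB}$.*

## 3. The limit of the minimax regret

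From now on $f\equiv1$. Lemma 3.1 shows that the regret is asymptotically at least $r(k)$ when $L_n\gg\sqrt n$. The main work is Lemma 3.3: priors with nearly equal marginal densities, however they are spread out, cannot hide more than a stationary random measure does. Lemma 3.4 converts this into a procedure.

We first make (6) precise. Let $\Gamma$ be stationary with intensity $\lambda=E\Gamma[0,1]\le1$. For Borel $u\in L^1$ and each $x$, we have $E|u*\Gamma(x)|\le\|u\|_1$. Let $\mathcal F_\Gamma$ be the completed $\sigma$-field generated by the measure $p_\Gamma(x)dx$. Each $p_\Gamma(x)$ is $\mathcal F_\Gamma$-measurable, being the limit in mean of local averages.

The Schwarz inequality gives $E\{s_\Gamma(0)^2p_\Gamma(0)\}\le\sigma^2$. Then $\mathcal E(\Gamma)$ is the squared distance in $L^2(p_\Gamma(0)dP)$ from $s_\Gamma(0)$ to the $\mathcal F_\Gamma$-measurable variables. By homogeneity, $\mathcal E(\Gamma)\le\lambda r(k)$. If $\mathcal E_M$ is defined with $s_\Gamma^M$ in place of $s_\Gamma$, then $\mathcal E_M\to\mathcal E$ as $M\to\infty$. By stationarity, any point may replace $0$ in these definitions.

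**LEMMA 3.1.** *If $L_n/\sqrt n\to\infty$, then $\liminf D_n^{EB}(L_n)\ge r(k)$.*

PROOF. Let $\Gamma$ have intensity $1$ and put $W=\int w\,d\Gamma$, so that $EW=L$. Average the regret over the priors $w\Gamma/W$ with weight $W/L$. After retracting the rule $a$ to $[-M,M]$, we see that its maximum regret is at least

$$L^{-1}E\int(a(x;\mathbf Y)-s_{w\Gamma}^M)^2p_{w\Gamma}\,dx,\tag{21}$$

where, given $\Gamma$, $\mathbf Y$ is a sample from $p_{w\Gamma}/W$.

Replace $\mathbf Y$ by a sample $\mathbf Y'$ from the density proportional to $wp_\Gamma$, or from a fixed density if $wp_\Gamma=0$. The integral in (21) lies in $[0,4M^2W]$. By (15), (16) and (17), the replacement changes (21) by at most

$$8M^2\sqrt n\,L^{-1}E\left\{\sqrt W\,\big\|\sqrt{p_{w\Gamma}}-\sqrt{wp_\Gamma}\big\|_2\right\}\le CM^2\sqrt n/L.$$

By (19), at a further cost $C_M/L$ we arrive at

$$L^{-1}\int w(x)E\{(a(x;\mathbf Y')-s_\Gamma^M(x))^2p_\Gamma(x)\}dx.$$

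Given $\mathcal F_\Gamma$, the sample $\mathbf Y'$ is independent of $\Gamma$. So the expectation is at least $\mathcal E_M(\Gamma)$ for every $x$. Let $n$ and then $M$ tend to infinity, and take the supremum over $\Gamma$. ∎

Put $\rho_T(x)=e^{-|x|/T}/(2T)$.

**LEMMA 3.2.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $T$,*

$$h=k*u_0+u_1+u_2,\qquad\|u_0\|_1\le C_\varepsilon T,\quad|u_1|\le C_\varepsilon\rho_T,\quad\|u_2\|_1\le\varepsilon.$$

PROOF. By Lemma 1.3, take a bounded $\psi$ such that $g=k*\psi$ satisfies $\|h-g\|_1\le\varepsilon/2$. Put $\chi(x)=e^{-|x|/T}$ and $u_0=\chi\psi$. Then

$$(\chi g-k*u_0)(x)=\int k(y)\psi(x-y)\{\chi(x)-\chi(x-y)\}dy.$$

Let $u_1$ be the part of this integral over $|y|\le T$. There $|\chi(x)-\chi(x-y)|\le e|y|\chi(x)/T$, so $|u_1|\le2e\sigma\|\psi\|_\infty\rho_T$. The other part has $L^1$-norm at most $4T\|\psi\|_\infty P(|Z|>T)\to0$. Also $\|(1-\chi)g\|_1\to0$. These two terms and $h-g$ make up $u_2$. ∎

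Fix $M$. For $p\ge0$, let $\Phi(N,p)=\max_{|a|\le M}(2aN-a^2p)$. This function is positively homogeneous, and

$$|\Phi(N,p)-\Phi(N',p')|\le2M|N-N'|+M^2|p-p'|.\tag{22}$$

For $p>0$ its derivative in $N$ is $2[N/p]_M$, whence

$$\Phi(N,p)-\Phi(N',p)\le2[N'/p]_M(N-N')+(N-N')^2/p.\tag{23}$$

The risk of the rule $x-a(x)$ versus $G$ is

$$R(a,G)=\sigma^2-\int(2aN_G-a^2p_G).\tag{24}$$

Its minimum over $|a|\le M$ is $R_M(G)=\sigma^2-I(G)$, where $I(G)=\int\Phi(N_G,p_G)$. By (8), $R_M(G)\le R(G)+\tau(M)$.

Let $\Lambda(\delta)$ be the supremum of $EI(G)-I(\bar G)$ over random priors $G$ on $\mathbb R$ that take finitely many values and always satisfy $\|p_G-p_{\bar G}\|_1\le\delta$. Here $\bar G=EG$.

**LEMMA 3.3.** $\Lambda(0+)\le r(k)$.

PROOF. Choose $\delta_i\downarrow0$ and corresponding $G_i$ with $EI(G_i)-I(\bar G_i)\to\Lambda(0+)$. We view these priors from a random origin, as is done for graphs in [2].

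Put $T_i=\delta_i^{-1/2}$ and $g_i=\rho_{T_i}*\bar G_i$. This is a positive density satisfying

$$g_i(x+y)\le e^{|y|/T_i}g_i(x).\tag{25}$$

Let $\xi_i$ have density $g_i$ and be independent of $G_i$. Define

$$\Gamma_i=G_i(\xi_i+\cdot)/g_i(\xi_i),\qquad\bar\Gamma_i=\bar G_i(\xi_i+\cdot)/g_i(\xi_i),$$

$$Y_i=\int_0^1\{\Phi(N_{\Gamma_i},p_{\Gamma_i})-\Phi(N_{\bar\Gamma_i},p_{\bar\Gamma_i})\}dx.$$

For every integrable $F$ and every $x$,

$$E\{F(\xi_i+x)/g_i(\xi_i)\}=\int F.\tag{26}$$

It follows that $\Gamma_i$ and $\bar\Gamma_i$ both have Lebesgue mean measure, that $EY_i=EI(G_i)-I(\bar G_i)$, and that

$$E\int_y^{y+1}|p_{\Gamma_i}-p_{\bar\Gamma_i}|\le\delta_i\quad\text{for all }y.\tag{27}$$

*Step 1: the $Y_i$ are uniformly integrable.* Let $\nu=G_i-\bar G_i$ and apply Lemma 3.2 with $T=T_i$. Since $\rho_T*(G_i+\bar G_i)=2g_i+\rho_T*\nu$,

$$|h*\nu|\le2C_\varepsilon g_i+C_\varepsilon|\rho_T*\nu|+|u_0*k*\nu|+|u_2*\nu|.$$

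Here $\|u_0*k*\nu\|_1\le C_\varepsilon\delta_i^{1/2}$, $\|u_2*\nu\|_1\le2\varepsilon$, and

$$\|\rho_T*\nu\|_1\le\delta_i+2\|\rho_T-\rho_T*k\|_1\le\delta_i+2\sigma/T.$$

So $2M|h*\nu|+M^2|k*\nu|$ is at most $4MC_\varepsilon g_i$ plus a function of $L^1$-norm at most $4M\varepsilon+o(1)$. By (22), (25) and (26),

$$\limsup_i E(|Y_i|-4eMC_\varepsilon)^+\le4M\varepsilon.$$

Since $\varepsilon$ is arbitrary, the claim follows.

*Step 2: passage to a stationary limit.* The pairs $(\Gamma_i,\bar\Gamma_i)$ have fixed mean measures, so they are tight in the vague topology, which is Polish ([10], Chapter 16 and Appendix A2). Pass to a subsequence converging in law to $(\Gamma,\bar\Gamma)$. By Fatou's lemma, both limits have mean at most Lebesgue measure.

Shifting the $i$th pair by $y$ gives the pair formed from $\xi_i+y$, multiplied by $g_i(\xi_i+y)/g_i(\xi_i)$. By (25), this factor tends uniformly to $1$, and the total variation distance between the laws of $\xi_i+y$ and $\xi_i$ tends to $0$. Hence $(\Gamma,\bar\Gamma)$ is jointly stationary.

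By Skorokhod's representation we may suppose that the convergence is almost sure. For $u\in C_c$, $u*\Gamma_i\to u*\Gamma$ locally uniformly. For $u\in L^1$, approximation and the bound on the mean measures show that $\int_y^{y+1}|u*\Gamma_i-u*\Gamma|\to0$ in probability. The same holds for $\bar\Gamma_i$.

Consequently, (27) gives $p_\Gamma=p_{\bar\Gamma}$ a.e., almost surely. By stationarity, $p:=p_\Gamma(0)=p_{\bar\Gamma}(0)$ almost surely. By (22), Step 1 and stationarity,

$$\Lambda(0+)=E\{\Phi(N_\Gamma(0),p)-\Phi(N_{\bar\Gamma}(0),p)\}.\tag{28}$$

*Step 3: $E(\Gamma\mid\bar\Gamma)=\bar\Gamma$.* Let $0\le u\in C_c$. Let $F\ge0$ be a bounded continuous function of a measure that vanishes when the integral of $u$ is large. By construction,

$$E\{F(\bar\Gamma_i)\Gamma_i(u)\}=E\{F(\bar\Gamma_i)\bar\Gamma_i(u)\}.$$

Use Fatou's lemma on the left and bounded convergence on the right. As $F$ is arbitrary, we obtain $E(\Gamma(u)\mid\bar\Gamma)\le\bar\Gamma(u)$. Both measures have intensity $Ep$, so equality holds. Approximating $h$ in $L^1$ now gives $E(N_\Gamma(0)\mid\bar\Gamma)=N_{\bar\Gamma}(0)$.

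*Step 4: conclusion.* On $\{p=0\}$, both $N_\Gamma(0)$ and $N_{\bar\Gamma}(0)$ vanish. Elsewhere apply (23) to (28). The linear term has mean $0$ by Step 3, so

$$\Lambda(0+)\le E\{(s_\Gamma(0)-s_{\bar\Gamma}(0))^2p\}.$$

By Step 3 again, the right side is the squared distance in $L^2(p\,dP)$ from $s_\Gamma(0)$ to the $\bar\Gamma$-measurable variables. These include the $\mathcal F_\Gamma$-measurable ones, because $p_\Gamma=p_{\bar\Gamma}$. Hence $\Lambda(0+)\le\mathcal E(\Gamma)\le r(k)$. ∎

**LEMMA 3.4.** *If $L_n=o(n)$, then $\limsup D_n(L_n)\le r(k)$.*

PROOF. We may assume $L=L_n\to\infty$. Fix $M$ and $\delta\in(0,1)$. By the continuity of translation in $L^1$, the priors on $[-L,L]$ have a finite $\delta$-net $G^1,\dots,G^K$ for the distance $\|p_G-p_{G'}\|_1+\|N_G-N_{G'}\|_1$. Let $\mathcal G_l$ be the set of those $G^b$ with $\|p_{G^b}-p_{G^l}\|_1\le4\delta$.

For any random prior $G$ with values in $\mathcal G_l$,

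$$\min_{|a|\le M}E\{R(a,G)-R_M(G)\}=EI(G)-I(\bar G)\le\Lambda(8\delta).$$

The risk is convex in $a$. So the minimax theorem for a finite parameter set ([5], Section 2.9) gives a function $a_l$ with $|a_l|\le M$ and

$$R(a_l,G)-R_M(G)\le\Lambda(8\delta)+\delta\qquad(G\in\mathcal G_l).\tag{29}$$

Let $J_1,\dots,J_n$ be i.i.d. Bernoulli$(\delta)$ variables, independent of $\mathbf X$. Take a bounded density $\rho$ with $\|k-k*\rho\|_1\le\delta^2$, and put $\tilde p(x)=(\delta n)^{-1}\sum J_j\rho(x-X_j)$. Then $E\tilde p=\rho*p_{G_n}$ and $\int\operatorname{Var}\tilde p\le\|\rho\|_2^2/(\delta n)$. Hence, for large $n$ and uniformly in $\boldsymbol\theta$,

$$E\|\tilde p-p_{G_n}\|_1\le\delta^2+\|\rho\|_2\left(\frac{4L}{\delta n}\right)^{1/2}+2\int_{|x|>2L}\rho*p_{G_n}\le2\delta^2.$$

Let $l^*$ minimize $\|\tilde p-p_{G^l}\|_1$, and let $G^b$ be a net point within $\delta$ of $G_n$. With probability at least $1-2\delta$ we have $\|\tilde p-p_{G^b}\|_1\le2\delta$, and then $G^b\in\mathcal G_{l^*}$. In every case $R(a_{l^*},G_n)\le(\sigma+M)^2$. By (22), (24) and (29),

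$$ER(a_{l^*},G_n)\le R(G_n)+\tau(M)+\Lambda(8\delta)+C_M\delta.$$

Put $t_j=X_j$ if $J_j=1$, and $t_j=X_j-a_{l^*}(X_j)$ otherwise. The indices with $J_j=1$ contribute $\delta\sigma^2$ to the average risk. Given the $J_j$ and the observations used in $\tilde p$, the other indices contribute at most $R(a_{l^*},G_n)$. Averaging $t_j$ over $J_1,\dots,J_n$ removes the randomization without increasing the risk. Thus

$$\limsup D_n(L_n)\le\tau(M)+\Lambda(8\delta)+C_M\delta.$$

Let $\delta\to0$, use Lemma 3.3, and let $M\to\infty$. ∎

**THEOREM 3.1.** *For every location family whose error density has finite variance, (5) holds. It also holds with $D_n^{EB}$ in place of $D_n$.*

PROOF. Use Lemma 2.1 throughout. The first case follows from Theorem 1.1, and the second from Lemmas 3.1 and 3.4. The third follows from Lemma 2.4 (b), since $t_j=X_j$ has regret at most $\sigma^2$. ∎

## 4. The constant $r(k)$ and two counterexamples

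We first evaluate the constant. We then return to the question of Section 3 of [11], which concerns a single infinite parameter sequence.

**THEOREM 4.1.** *$r(k)>0$ if and only if $\varphi$ has a simple zero. If the zeros of $\varphi$ are exactly the nonzero multiples of $2\pi$, then*

$$r(k)=\sum_{j\ne0}|\varphi'(2\pi j)|^2.\tag{30}$$

PROOF. The first assertion follows from Theorems 2.1 and 3.1 with $L_n=n^{3/4}$.

Denote the sum in (30) by $\Sigma$. Comparison of Fourier coefficients shows that $\sum_jk(x+j)=1$ a.e. It also shows that $h^\circ(x)=\sum_jh(x+j)$ has mean $0$ and mean square $\Sigma$ over a period. Take $\Gamma=\sum_j\delta_{U+j}$ with $U$ uniform on $[0,1]$. Then $p_\Gamma=1$ and $\mathcal E(\Gamma)=\Sigma$.

Conversely, let $\Gamma$ be stationary with intensity $1$, and let $\Gamma'$ be a conditionally independent copy given $\mathcal F_\Gamma$. Then $k*(\Gamma-\Gamma')=0$. For $u\in C_c$, Lemma 1.3 (a) applies to $u-u(\cdot-1)$, so the convolution of this function with $\Gamma-\Gamma'$ vanishes. Hence $\Gamma-\Gamma'$ almost surely has period $1$.

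Let $\Pi=\bigwedge_j\Gamma(\cdot+j)$ be the largest periodic measure below $\Gamma$, and define $\Pi'$ in the same way. Periodicity of $\Gamma-\Gamma'$ gives $\Gamma-\Pi=\Gamma'-\Pi'$. Being equal to a conditionally independent copy of itself, $\Gamma-\Pi$ is $\mathcal F_\Gamma$-measurable.

Put $\ell=\Pi[0,1)$. Then $p_\Gamma\ge p_\Pi=\ell$, and Minkowski's inequality gives $\int_0^1N_\Pi^2\le\ell^2\Sigma$. Taking $A=N_{\Gamma-\Pi}(0)/p_\Gamma(0)$ in (6), we obtain

$$\mathcal E(\Gamma)\le E\int_0^1N_\Pi^2/p_\Gamma\le\Sigma\,E\ell\le\Sigma.\qquad∎$$

For uniform errors on an interval of length $1$, (30) gives $r(k)=1/12=\sigma^2$. Thus $D_n(L_n)\to1/12$ whenever $L_n/\sqrt n\to\infty$. In maximum regret, no procedure then improves asymptotically on $t_j=X_j$.

Adding an independent $N(0,\beta^2)$ error to the uniform one gives

$$r(k)=\sum_{j\ge1}\frac{e^{-4\pi^2j^2\beta^2}}{2\pi^2j^2}>0.$$

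So the barrier at $\sqrt n$ is not caused by the jumps of the uniform density.

**THEOREM 4.2.** *If $\theta_j=o(\sqrt j)$, then $D(\boldsymbol\theta,\mathbf t^*)\to0$. If $b_j\ge0$ and $b_j/\sqrt j\to\infty$, then for every sequence of procedures there is a sequence $(\theta_j)$ with $|\theta_j|\le b_j$ and $\limsup D(\boldsymbol\theta,\mathbf t)\ge r(k)$.*

PROOF. The first assertion follows from Theorem 1.1.

For the second, suppose that finitely many $\theta_j$ have been chosen, and let $0<\varepsilon<1$. For large $n$, put $l=\lceil\varepsilon n\rceil$ and extend the sequence by zeros up to the index $l$. The number $L=\inf_{j>l}b_j$ satisfies $L/\sqrt n\to\infty$.

Integrating out $X_1,\dots,X_l$ turns $t_{l+1},\dots,t_n$ into a procedure for the last $n-l$ problems with no greater risk. By Lemmas 2.1 and 3.1, we can choose $\theta_{l+1},\dots,\theta_n$ in $[-L,L]$, with empiric distribution $G'$, so that the average risk over these problems is at least $R(G')+r(k)-\varepsilon$. The rule $x-s_{G'}^M(x)$ shows that

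$$R(G_n)\le(1-l/n)\{R(G')+\tau(M)\}+(l/n)(\sigma+M)^2.$$

Therefore

$$D\ge(1-l/n)\{r(k)-\varepsilon-\tau(M)\}-(l/n)(\sigma+M)^2.$$

Take $M=\varepsilon^{-1/4}$ and repeat the construction with $\varepsilon\to0$. ∎

For uniform errors, the example in [11] has linear growth and a lower bound of at most $1/27$. Theorem 4.2 permits any growth faster than $\sqrt j$ and gives the best possible bound $1/12$.

Finally, without a density the compound problem cannot be solved even on a fixed interval.

**THEOREM 4.3.** *Let $X=\theta+Z$, where the law $\mu$ of $Z$ is neither a point mass nor absolutely continuous. Then $\inf_nD_n(L)>0$ for some finite $L$.*

PROOF. Take a Lebesgue null Borel set $A$ with $\mu(A)>0$. Let the $\theta_j$ be i.i.d. from an absolutely continuous prior $G$ on $[-L,L]$, with Bayes rule $t_G$. For $i\ne j$, almost surely $X_j-\theta_i\notin A$.

Consider the rule that returns the first $\theta_i$ with $x-\theta_i\in A$, and $t_G(x)$ if there is none. It makes no error when $Z_j\in A$, and agrees with $t_G$ otherwise. Hence $ER(G_n)\le E\{(t_G(X)-\theta)^2;Z\notin A\}$. Every procedure has average risk at least $R(G)$, so

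$$D_n(L)\ge E\{(t_G(X)-\theta)^2;Z\in A\}.\tag{31}$$

Choose $z_0$ in the support of $\mu$ restricted to $A$, and $z_1\ne z_0$ in the support of $\mu$. Put $\varepsilon=|z_1-z_0|/4$. Let $F_i$ be uniform on $(-z_i-\varepsilon,-z_i+\varepsilon)$, and take $G=\eta F_0+(1-\eta)F_1$.

The marginal density under $F_1$ is positive on $(-\varepsilon,\varepsilon)$. On that interval, therefore, $t_G\to t_{F_1}$ as $\eta\to0$. Under $F_0$, the event $\{Z\in A,\ |X|<\varepsilon\}$ has positive probability, and on it $|t_{F_1}(X)-\theta|\ge2\varepsilon$. By Fatou's lemma, the right side of (31) is positive for some $\eta>0$. ∎

Theorems 2.1 and 4.3 together decide whether $D_n(L_n)\to0$ for every nondegenerate error law with finite variance and every $L_n\to\infty$.
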